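# Global Proximal Operators for the ℓ₀ Sparse Group Lasso with Arbitrary Overlaps in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** The ℓ₀ sparse group lasso prunes neurons and individual weights together, at the price of a nonconvex proximal problem in every pruning step. We solve this problem to global optimality for arbitrarily overlapping groups. Let $N$ be the total size of the groups and $B$ the bit length of the data. For every input vector, and every regularization strength outside a set of logarithmic measure $\delta$, our deterministic algorithm finds the exact optimal support, and the optimal weights to accuracy $\varepsilon$, in time $(N/\delta)^{1+o(1)}\mathrm{poly}(B,\log(1/\varepsilon))$. Its answer is always certified, and concave functions of the group norms are allowed. We also prove that the exceptional set is necessary: under the Strong Exponential Time Hypothesis, a worst-case regularization strength requires time $N^{2-o(1)}$.

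**Keywords:** network pruning; ℓ₀ norm; overlapping group lasso; proximal operator; minimum cut; fine-grained complexity

## 1. Introduction

Running a neural network on a small device calls for two kinds of sparsity. Removing neurons and channels shrinks the matrices to be multiplied, and removing weights from the surviving matrices saves further work on sparse accelerators. MobilePrune, by Shao et al. [1], obtains both by adding an ℓ₀ penalty to a group lasso penalty. Its authors aim to optimize this penalty exactly, including for trees and overlapping groups. They compute the proximal operator for disjoint groups by sorting. For a two-level tree their iteration seeks a local solution, and they give no algorithm for general overlaps. Yet overlaps are natural in a network, where one weight belongs to a row, a column and a hardware tile.

Three observations lead to a global solution.

First, the proximal objective is submodular in the magnitudes of the weights. Its minimizers therefore decrease coordinatewise as the regularization strength $\tau$ grows, although they may jump.

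Second, discretizing the objective with relative precision $h$ disturbs the minimizer no more than changing $\ln\tau$ by $O(h)$. A monotone path can move quickly only on a small set of parameters. For all other parameters, the number of candidate values per variable stays bounded on average, however small $h$ becomes.

Third, each discretized problem is a minimum cut problem. The usual graph is quadratic in the number of candidate values, but a few maximum flows on sparse graphs solve it exactly.

Together these give an almost-linear algorithm for all but a small set of strengths (Theorem 1). Nothing is assumed about the overlap pattern, and the data need not be random. A reduction from Orthogonal Vectors shows that the restriction on the strength cannot be dropped (Theorem 3).

Section 2 reviews earlier work and Section 3 outlines the method. Section 4 contains the algorithm and its analysis, Section 5 treats the worst case, and Section 6 concludes. Supporting lemmas are in Appendix A.

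## 2. Related Work

### 2.1. Group Sparsity

Without the ℓ₀ term the problem is convex. Exact algorithms are known for trees [2] and for overlapping ℓ∞ groups [3]. Overlapping Euclidean groups are usually handled by dual or splitting methods [4,5]. The ℓ₀ term was combined with the group lasso for pruning in [1,6]. The closest work on our problem is by Zhao [7], who applies ADMM to the overlapping case. ADMM is a local method in this nonconvex setting.

### 2.2. Exact Algorithms for the ℓ₀ Norm

Submodularity is a known route to polynomial algorithms for problems with indicator variables [8–10]. Once it is noticed here, polynomial solvability of the ℓ₀ sparse group lasso follows by established arguments, which we recall in Section 5.1. That route is expensive. The general method of [11] uses about $n^2$ evaluations in dimension $n$, and each evaluation is a convex overlapping group lasso problem. We know of no earlier subquadratic algorithm with a global, high-accuracy guarantee for general overlaps.

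### 2.3. Cuts, Scaling and Lower Bounds

Our comparison lemma adapts the monotonicity argument of Topkis [12]. The encoding of ordered labels by cuts is due to Ishikawa [13], and piecewise linear approximation of concave terms appears in [14]. The idea of repeatedly replacing residual submodular functions by graph cuts comes from Axiotis et al. [15]. We add a constant-factor replacement of almost linear size for product terms.

Successive grid refinement is classical for convex problems [16]. Smoothed analysis obtains exact solutions of discrete problems by perturbing many coefficients independently [17], whereas we vary one scalar. Reductions from Orthogonal Vectors [18] have been used to prove the hardness of high-accuracy kernel learning [19].

## 3. Overview

The algorithm maintains a box that contains every global minimizer. In each pass it discretizes the box and solves two discrete problems, one with slightly stronger regularization and one with slightly weaker regularization. Their solutions become the new lower and upper corners. The precision is then doubled.

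The cost of a pass is governed by the distance that the true minimizer travels over a short interval of strengths, divided by the length of that interval. The Hardy–Littlewood maximal inequality bounds this quotient at all scales at once, outside a small set of strengths.

## 4. Methods

### 4.1. ℓ₀ Sparse Group Lasso with Overlaps

Let $\mathcal G$ be any list of nonempty groups covering $\{1,\dots,n\}$, and put $N=\sum_{g\in\mathcal G}|g|$. For $y\in\mathbb R^n$, let $\pi_\tau(y)$ be the set of global minimizers of $E_\tau=f+\tau\Omega$, where

$$
f(x)=\tfrac12\|x-y\|_2^2,\qquad 
\Omega(x)=\sum_{i=1}^n\eta_i\mathbf 1[x_i\ne0]+\sum_{g\in\mathcal G}p_g(\|x_g\|_2). \tag{1}
$$

The choice $p_g(t)=\lambda_gt$ is the ℓ₀ sparse group lasso. It includes both proximal operators of [1].

**Assumption 1.** Let $B\ge\max(1,\log_2N)$ be an integer and put $\theta=2^{-7B}$.

1. The numbers $y_i$ and $\eta_i>0$ are multiples of $2^{-B}$ with absolute value at most $2^B$.
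2. Each $p_g:[0,\infty)\to[0,\infty)$ is concave with $p_g(0)=0$. It is differentiable on $(0,\infty)$, with $p_g'\ge2^{-B}$.
3. On $[\theta,2^{2B}]$, we have $p_g\le2^{O(B)}$, and $p_g'$ is $2^{O(B)}$-Lipschitz. Both can be evaluated there to $k$ bits in time $\mathrm{poly}(B,k)$.

This covers $p_g(t)=\lambda_gt+\nu_g\mathbf 1[t>0]$, with $\lambda_g>0$ and $\nu_g\ge0$, which also charges for each surviving group. It covers the SCAD, MCP and bridge penalties after adding the small term $2^{-B}t$.

Minimizers exist because $E_\tau$ is lower semicontinuous and coercive. Every minimizer has $x_i$ between $0$ and $y_i$, since projecting onto that interval lowers $f$ and does not raise $\Omega$. After changing signs and deleting zero coordinates, we may assume $y>0$. By Lemma A1, for $\tau\ge2^{-B}$ all minimizers lie in

$$
D=\prod_{i=1}^n\big(\{0\}\cup[\theta,y_i-\theta]\big).
$$

Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. For $x,z\ge0$,

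$$
E_\tau(x\wedge z)+E_\tau(x\vee z)\le E_\tau(x)+E_\tau(z). \tag{2}
$$

Indeed, the separable terms give equality. Within a group, the squared norms of $x\wedge z$ and $x\vee z$ enclose those of $x$ and $z$ and have the same sum. Concavity of $r\mapsto p_g(\sqrt r)$ then gives (2).

### 4.2. Exact Optimization by Bracketing

A *box* is a set $[l,u]=\{x\in D:l\le x\le u\}$ with $l\le u$ in $D$. An *$h$-surrogate* on a box is a pair of functions $(\tilde f,\tilde\Omega)$ such that, for all distinct $a\le b$ in the box,

$$
e^{-h}\le\frac{\tilde f(a)-\tilde f(b)}{f(a)-f(b)}\le e^h,\qquad
e^{-h}\le\frac{\tilde\Omega(b)-\tilde\Omega(a)}{\Omega(b)-\Omega(a)}\le e^h. \tag{3}
$$

Both denominators are positive.

We measure a box through the slopes of (1) with respect to squared variables. Their magnitudes are

$$
\psi_i(t)=\frac{y_i-t}{2t}\quad(\theta\le t\le y_i-\theta),\qquad
\psi_g(r)=\frac{p_g'(\sqrt r)}{2\sqrt r}\quad(\theta^2\le r\le2^{4B}).
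$$

These functions are nonincreasing. Fix a power of two $U=2^{O(B)}$, with $U\ge1/\theta$, such that they are $U$-Lipschitz and take values in $[1/U,U]$. Define

$$
\Lambda(x)=-\sum_{g\in\mathcal G}\sum_{i\in g}\Big[\ln\psi_i\big(\max(x_i,\theta)\big)+\ln\psi_g\big(\max(\|x_g\|_2^2,\theta^2)\big)\Big].
$$

Then $\Lambda$ is nondecreasing on $D$, and its range has length $O(NB)$. Proposition 1 in Section 4.3 constructs and minimizes an $h$-surrogate on $[l,u]$ in time $W^{1+o(1)}\mathrm{poly}(B,\log(1/h))$, where

$$
W=N+\frac{\Lambda(u)-\Lambda(l)}h. \tag{4}
$$

**Theorem 1.** *Let Assumption 1 hold, with $\tau\in[2^{-B},2^B]$ and $0<\varepsilon<1/2$.*

1. *Whenever Algorithm 1 returns $\hat x$, every global minimizer $x\in\pi_\tau(y)$ has the same support as $\hat x$ and satisfies $\|x-\hat x\|_\infty\le\varepsilon$.*
2. *For each $\delta\in(0,1)$ there is a set $\mathcal X\subset\mathbb R$ of Lebesgue measure at most $\delta$, independent of $\varepsilon$, such that for $\ln\tau\notin\mathcal X$ the algorithm stops in time*
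$$
(N/\delta)^{1+o(1)}\,\mathrm{poly}\big(B,\log(1/\varepsilon)\big).
$$

---

**Algorithm 1** Global computation of $\pi_\tau(y)$.

Initialize $l=0$ and $u=y-\theta\mathbf 1$. For $h=1/4,1/8,\dots$:

1. From the first $O(B+\log(1/h))$ bits of $\tau$, compute dyadic numbers $\sigma^\pm$ of comparable length with $3h\le\pm\ln(\sigma^\pm/\tau)\le4h$.
2. Build an $h$-surrogate on $[l,u]$.
3. Find minimizers $l'$ of $\tilde f+\sigma^+\tilde\Omega$ and $u'$ of $\tilde f+\sigma^-\tilde\Omega$ on $[l,u]$.
4. Set $(l,u)=(l',u')$. If $\|u-l\|_\infty\le\min(\varepsilon,\theta/2)$, return $l$.

---

**Proof.** For each $t\ge-B\ln2$ choose $x(t)\in\pi_{e^t}(y)$. For smaller $t$ put $x(t)=y-\theta\mathbf 1$. By Lemma A2, $x(t)$ is coordinatewise nonincreasing. Put $s=\ln\tau$. We claim that after the pass with precision $h$,

$$
\pi_\tau(y)\subseteq[l,u],\qquad x(s+7h)\le l\le u\le x(s-7h). \tag{5}
$$

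The initial box is $D$, which contains $\pi_\tau(y)$. Suppose the box at the start of a pass contains $\pi_\tau(y)$. Since $e^{2h}\sigma^-<\tau<e^{-2h}\sigma^+$, Lemma A2 gives $l'\le x\le u'$ for every $x\in\pi_\tau(y)$.

Next, $x(s+7h)\le x(s)\le u$ and $e^{s+7h}>e^{2h}\sigma^+$, so Lemma A2(a) gives $x(s+7h)\le l'$. Part (b) gives $u'\le x(s-7h)$ in the same way. This last inequality is trivial if $s-7h<-B\ln2$. Thus (5) holds.

At termination, two points of the box differ by less than $\theta$ in each coordinate. They lie in $D$, so they have the same support. This proves part 1.

For part 2 we use the Hardy–Littlewood maximal inequality [20, Theorem 7.4]. For a finite Borel measure $\mu$ on $\mathbb R$ and $A>0$, it states that

$$
\Big|\Big\{s:\ \sup_{\varrho>0}\frac{\mu([s-\varrho,s+\varrho])}{2\varrho}>A\Big\}\Big|\le\frac{3\mu(\mathbb R)}A.
$$

Apply it to the Stieltjes measures of $-\Lambda(x(t))$ and $-\|x(t)\|_1$. Their total masses are $O(NB)$ and at most $2^{2B}$. We obtain a set $\mathcal X$ of measure at most $\delta$ such that, for $s\notin\mathcal X$ and all $\varrho>0$,

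$$
\begin{aligned}
\Lambda(x(s-\varrho))-\Lambda(x(s+\varrho))&=O(\varrho NB/\delta),\\
\|x(s-\varrho)-x(s+\varrho)\|_1&=O(\varrho\,2^{2B}/\delta).
\end{aligned} \tag{6}
$$

The first pass has $W=O(NB)$. By (5), a later pass with precision $h$ starts from a box between $x(s+14h)$ and $x(s-14h)$. Equations (4) and (6) therefore give $W=O(NB/\delta)$ in every pass. The second bound in (6) shows that the algorithm stops after $O(B+\log(1/(\varepsilon\delta)))$ passes. Summing their costs proves part 2. □

The algorithm does not need to know $\delta$. As an example, draw $\ln\tau$ uniformly from an interval of length $0.01$ in the allowed range, so that $\tau$ is within about one percent of a chosen target. Taking $\delta=10^{-4}$ shows that the running time is almost linear with probability at least $0.99$. Such a run reads only $O(B+\log(1/\varepsilon))$ bits of $\tau$.

### 4.3. Efficient Computation of the Surrogate Problems

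#### 4.3.1. Reduction to Product Form

A *product-form problem* on a graph $(V,\mathcal A)$ asks for a minimizer of

$$
\mathcal E(z)=\sum_{v\in V}c_v(z_v)-\sum_{vw\in\mathcal A}z_vz_w,\qquad z_v\in Z_v. \tag{7}
$$

Each $Z_v$ is a set of $K_v$ integers, called labels. The integer costs $c_v$ are arbitrary. The *size* of the problem is $\sum_vK_v+\sum_{vw\in\mathcal A}(K_v+K_w)$.

**Proposition 1.** *Let $h\le1/4$ be a power of two, and let the coordinates of $l,u$ be multiples of $\omega=h/(16U^2)$. There is an $h$-surrogate on $[l,u]$ with the following property. For any positive dyadic $\sigma$ with $O(B+\log(1/h))$ bits, an exact minimizer of $\tilde f+\sigma\tilde\Omega$ can be found in time $W^{1+o(1)}\mathrm{poly}(B,\log(1/h))$, with $W$ as in (4). The coordinates of this minimizer are multiples of $\omega$.*

The last statement preserves the hypothesis from one pass of Algorithm 1 to the next.

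**Proof.** For each $i$ with $u_i>0$, apply Lemma A3 to $\psi_i$ on $[\max(l_i,\theta),u_i]$, with step $\omega$. The grid for coordinate $i$ consists of the resulting points, together with $0$ if $l_i=0$.

Let $\tilde f_i$ equal $\frac12(y_i-x_i)^2$ on this grid and be affine in $x_i^2$ between consecutive positive grid points. Its slope on a cell is an average of the true slopes there. Hence $\tilde f=\sum_i\tilde f_i$ satisfies (3).

For each $g$ with $l_g\ne u_g$, apply Lemma A3 to $\psi_g$ on $[\max(\|l_g\|_2^2,\theta^2),\|u_g\|_2^2]$, with step $\omega^2$. Let $\rho_g$ be continuous and piecewise linear with the resulting slopes. If $l_g=0$, prepend a piece on $[0,\theta^2]$ whose dyadic slope is within a factor $e^{\pm h}$ of $p_g(\theta)/\theta^2$. Normalize $\rho_g$ to vanish at its left endpoint.

The function $\rho_g$ is concave, because $p_g(\theta)/\theta^2\ge2\psi_g(\theta^2)$ and $2e^{-h}>e^h$. If $l_g=u_g$, put $\rho_g=0$. No point of $D$ has a group norm in $(0,\theta)$, so

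$$
\tilde\Omega(x)=\sum_i\eta_i\mathbf 1[x_i\ne0]+\sum_g\rho_g(\|x_g\|_2^2)
$$

satisfies (3).

On each grid cell, $\tilde f+\sigma\tilde\Omega$ is concave in $x_i^2$. Moving the coordinates to endpoints one at a time shows that a minimizer lies on the grid.

Write $\rho_g(r)=\min_k(\alpha_{gk}+\beta_{gk}r)$, with one line per piece. Give coordinate $i$ the labels $z_i=x_i^2$, with costs $\tilde f_i(x_i)+\sigma\eta_i\mathbf 1[x_i\ne0]$. Give group $g$ the labels $z_g=-\sigma\beta_{gk}$, with costs $\sigma\alpha_{gk}$. Join $i$ to $g$ when $i\in g$.

After scaling by powers of two, this is a problem (7) with $O(B+\log(1/h))$-bit integers. By Lemma A3 and the definition of $\Lambda$, its size is $O(W)$. Theorem 2 below completes the proof. □

#### 4.3.2. Product-Form Problems by Sparse Maximum Flows

We use the following result [21,22]. An integral maximum flow in a directed graph with $m$ arcs and $b$-bit integer capacities can be computed deterministically in time $m^{1+o(1)}\mathrm{poly}(b)$.

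Number the labels of each variable in increasing order, and let $k_v$ be the index of the label chosen for $v$. Following [13], create nodes $(v,a)$ for $1\le a\le K_v+1$. Identify every $(v,1)$ with the source and every $(v,K_v+1)$ with the sink. A labeling defines the cut whose source side has indicator

$$
\chi_{(v,a)}=\mathbf 1[k_v\ge a].
$$

Arcs $(v,a+1)\to(v,a)$ of infinite capacity exclude all other cuts. A nonnegative unary function $r_v$ is represented by arcs $(v,a)\to(v,a+1)$ of capacity $r_v(a)$.

The standard representation of a product uses about $K_vK_w$ arcs. That is too many here, because (6) bounds only a sum of label counts, and a few variables may have very many labels.

**Theorem 2.** *Algorithm 2 solves a product-form problem of size $W$ with $b$-bit data exactly. It uses $O(b+\log W)$ maximum flows on graphs with $O(Wb^2)$ arcs, and takes time $W^{1+o(1)}\mathrm{poly}(b)$.*

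The algorithm maintains an identity, with integer coefficients,

$$
\mathcal E=\ell+\sum_vr_v(k_v)+\sum_{vw}R_{vw}(k_v,k_w),\qquad r_v\ge0,\quad R_{vw}\ge0. \tag{8}
$$

Here $\ell$ is a constant, and each $R_{vw}$ equals $-z_vz_w$ plus two unary functions, which are stored explicitly.

---

**Algorithm 2** Exact minimization of (7).

Obtain (8) by adding constants to the terms of (7). Then repeat:

1. For each edge $vw$, move the row minima of $R_{vw}$ into $r_v$, and then its column minima into $r_w$.
2. Use Lemma A4 to build a sparse cut function with $R_{vw}/4\le\tilde R_{vw}\le R_{vw}$.
3. Compute an integral maximum flow $\varphi$, of value $\Delta$, in the graph representing $\sum r_v+\sum\tilde R_{vw}$.
4. If $\Delta=0$, return the labeling of a minimum cut.
5. From each $r_v$ and $R_{vw}$ subtract $\sum\varphi_{pq}(\chi_p-\chi_q)$, summed over the arcs $p\to q$ built for that term. Add $\Delta$ to $\ell$.

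---

**Proof.** After step 1, every row and column of $R_{vw}$ contains a zero, as Lemma A4 requires. The position of a row minimum is monotone in the row, and likewise for columns. Divide and conquer therefore performs step 1 in $O(W\log W)$ arithmetic operations.

For every labeling, the sum of $\varphi_{pq}(\chi_p-\chi_q)$ over all arcs is the net flow across its cut, which is $\Delta$. Step 5 thus preserves the identity (8). It changes $R_{vw}$ only by unary functions.

For a single arc, $\varphi_{pq}(\chi_p-\chi_q)$ is at most the contribution of that arc to the cut. The amounts subtracted are consequently at most $r_v$ and $\tilde R_{vw}\le R_{vw}$. All terms remain nonnegative.

Let $G=\min\mathcal E-\ell$, a nonnegative integer. The max-flow min-cut theorem gives $G/4\le\Delta\le G$. Hence $G=0$ after $O(b+\log W)$ rounds. When $\Delta=0$, all $r_v$ and $\tilde R_{vw}$ vanish at the returned labeling. So do all $R_{vw}$, and the labeling attains the lower bound $\ell$.

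It remains to bound the numbers. Since $\ell$ never decreases, (8) bounds every value of every $r_v$ and $R_{vw}$ by some $H=2^{O(b)}W$ computable from the input. Normalizing one unary part of each $R_{vw}$ to vanish at its first label keeps all stored numbers at $O(b+\log W)$ bits. The capacity $H+1$ can serve as infinity. □

## 5. Worst-Case Setup and Results

In this section $p_g(t)=\lambda_gt$ and $\tau=1$. For $S\subseteq\{1,\dots,n\}$ define

$$
F(S)=\sum_{i\in S}\eta_i+\min_{\operatorname{supp}x\subseteq S}\Big\{f(x)+\sum_g\lambda_g\|x_g\|_2\Big\}.
$$

Then $\min F=\min E_1$. Inequality (2) also holds without the ℓ₀ term. Applying it to the inner minimizers for two sets shows that $F$ is submodular.

### 5.1. Polynomial Solvability

A convex function that can be evaluated to any accuracy in polynomial time can be minimized over a box, to accuracy $\varepsilon$, in time polynomial in the input size and $\log(1/\varepsilon)$ [23, Theorem 4.3.13]. Apply this first to evaluate $F$, and then to minimize its convex Lovász extension on $[0,1]^n$. The best level set of the result is nearly optimal, because the extension is an average of $F$ over level sets. As in [9,10], an $\varepsilon$-optimal point can therefore always be found in time $\mathrm{poly}(N,B,\log(1/\varepsilon))$.

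### 5.2. A Quadratic Lower Bound

The Orthogonal Vectors problem asks whether two lists of $m$ vectors in $\{0,1\}^d$ contain an orthogonal pair, one vector from each list. We assume the Strong Exponential Time Hypothesis (SETH) for randomized algorithms. It implies that for every $\gamma>0$ there is a constant $c$ such that the problem with $d=\lceil c\log_2m\rceil$ cannot be solved in time $O(m^{2-\gamma})$ [18].

**Theorem 3.** *Assume SETH. For every $\gamma\in(0,1)$ there is a constant $C$ such that no $O(N^{2-\gamma})$-time algorithm approximates $\min E_1$ within $N^{-C}$ for the ℓ₀ sparse group lasso. This holds even when all $\eta_i=1/2$ and $B\le C\log_2N$.*

The same bound applies to finding a nearly optimal point, since its objective can be evaluated in nearly linear time.

**Proof.** We build a chain of supports whose values are almost tied unless an orthogonal pair exists.

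Take an Orthogonal Vectors instance with the constant $c$ that corresponds to $\gamma/2$. Let $a_1,\dots,a_m$ be its first list. Pad all vectors with zeros and split them into $L$ blocks of length $q=\lceil(\gamma/4)\log_2m\rceil$, where $L$ is a constant. Write $a^{(r)}$ for block $r$ of $a$. Implied constants may depend on $\gamma$, and $m$ is large.

*The groups.* Create a pair of coordinates for each $(r,w)$ with $1\le r\le L$ and $w\in\{0,1\}^q$. Add one special pair, regarded as block $0$. There are $P=L2^q+1=O(m^{\gamma/4})$ pairs. We call their coordinates *hubs*, and number the two hubs of a pair $0$ and $1$.

Each hub $v$ has a *private group* of weight $1$. It consists of $v$ and $m$ new coordinates $(v,1),\dots,(v,m)$.

There is also a *test group*, of a small weight $\kappa$, for every triple $(b,\alpha,\alpha')$. Here $b$ is in the second list, $\alpha=(\alpha_0,\dots,\alpha_L)$ is a bit string of even parity, and $\alpha'\in\{0,1\}^L$ is arbitrary. The group contains one hub from each pair:

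- from the special pair, hub $\alpha_0$;
- from the pair $(r,w)$, hub $\alpha_r$ if $w\perp b^{(r)}$, and hub $\alpha'_r$ otherwise.

There are $M=4^Lm$ test groups, and $N=\Theta(m^{1+\gamma/4})$.

*The chain.* List the hubs first, and then the other coordinates in rounds $k=1,\dots,m$. In round $k$, *raising* hub $v$ means listing $(v,k)$. The hubs are raised in this order:

1. hub $1$ of each pair $(r,a_k^{(r)})$, and then hub $1$ of the special pair;
2. hub $0$ of each of these $L+1$ pairs;
3. the remaining pairs one at a time, with hub $1$ before hub $0$.

Call a pair *open* if exactly one of its hubs has been raised in the current round. Each block has at most one open pair. All $L+1$ blocks have one only at the end of stage 1, which we call the *critical moment*. Let $S_t$ consist of the hubs and the first $t$ other coordinates, for $0\le t\le2Pm$.

*The test sum.* Put $\xi_k=3-3/(1+\sqrt{k+4})$. Give a hub the value $\xi_k$ when $k$ of its private coordinates have been listed. Let $\Gamma_t$ be the sum of the test group norms at time $t$ for these values. During round $k$, a test group with $z$ raised hubs has norm

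$$
\Phi_k(z)=\sqrt{P\xi_{k-1}^2+z(\xi_k^2-\xi_{k-1}^2)}.
$$

If $j$ pairs are fully raised and $o$ are open at time $t$, define

$$
\bar\Gamma_t=M2^{-o}\sum_{z=0}^o\binom oz\Phi_k(j+z),\qquad \bar\Gamma_0=\Gamma_0.
$$

This expression has a constant number of terms and does not involve the second list.

Fix $b$ and choose $(\alpha,\alpha')$ uniformly. Each open pair contributes one bit to the number of raised hubs in the test group. These bits are independent and uniform unless they are all of $\alpha_0,\dots,\alpha_L$. That happens exactly at the critical moment of a round $k$ with $a_k\perp b$.

Thus $\Gamma_t=\bar\Gamma_t$, except that each such $b$ adds

$$
2^{L-1}\sum_{z=0}^{L+1}(-1)^z\binom{L+1}z\Phi_k(z)
=2^{L-1}(-1)^{L+1}\Phi_k^{(L+1)}(z_*) \tag{9}
$$

for some $z_*\in(0,L+1)$. The derivative has sign $(-1)^L$. We have $\xi_k^2-\xi_{k-1}^2\gtrsim m^{-3/2}$ and $\Phi_k(z_*)^2\le9P=O(m^{1/4})$. Hence (9) is at most $-\zeta$, where $\zeta=m^{-2(L+1)}$.

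*The input vector.* Let $\kappa$ be the largest power of two not exceeding $\zeta m^{-8}$. Put $c_{v,0}=0$ and

$$
c_{v,k}-c_{v,k-1}=\bar\Gamma_t-\bar\Gamma_{t-1},
$$

where $t$ is the time at which $(v,k)$ is listed. Then $|c_{v,k}|\le3mM\sqrt P\le m^3$. Define

$$
Y_{v,k}=1+\sqrt{k+4+2\kappa c_{v,k}},\qquad y_v=3,\qquad y_{(v,k)}=\sqrt{Y_{v,k}^2-Y_{v,k-1}^2}.
$$

The last radicand is at least $1/2$. The restriction of $y$ to hub $v$ and its first $k$ private coordinates has norm $Y_{v,k}$.

First omit the test groups. The private groups are disjoint, so the inner minimizer $x^0$ for $S_t$ is given by group soft thresholding. A private group with $k$ listed private coordinates is multiplied by $1-1/Y_{v,k}$. Relative to the empty support, it contributes

$$
-\tfrac12(Y_{v,k}-1)^2+\tfrac12(k+1)=-\tfrac32-\kappa c_{v,k}.
$$

These contributions sum to $-3P-\kappa(\bar\Gamma_t-\bar\Gamma_0)$. Also $|x_v^0-\xi_k|\le\kappa m^3$.

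Now restore the test groups. The sum $Q$ of their norms is $M$-Lipschitz, and the rest of the inner objective is $1$-strongly convex. The minimum therefore rises by an amount between $\kappa Q(x^0)-\kappa^2M^2/2$ and $\kappa Q(x^0)$. Moreover, $|Q(x^0)-\Gamma_t|\le\kappa m^3M\sqrt P$. With $F_*=\frac12\|y\|_2^2-3P+\kappa\bar\Gamma_0$, we obtain

$$
\big|F(S_t)-F_*-\kappa(\Gamma_t-\bar\Gamma_t)\big|\le\kappa^2m^5. \tag{10}
$$

*The two cases.* If an orthogonal pair exists, (9) and (10) give

$$
\min F\le F_*-\kappa\zeta(1-1/m).
$$

Suppose there is none. Let $d_i$ be the change in $F$ when coordinate $i$ is added in the listed order. Submodularity gives $F(S)\ge F(\varnothing)+\sum_{i\in S}d_i$ for every $S$. For a hub, $d_i=-3/2+O(\kappa M\sqrt P)<0$. For every other coordinate, (10) gives $|d_i|\le2\kappa^2m^5$. Therefore

$$
\min F\ge F(S_0)-4P\kappa^2m^6\ge F_*-\kappa\zeta/m.
$$

An estimate within $\kappa\zeta/4=m^{-O(1)}$ distinguishes the cases. Rounding $y$ and $F_*$ to $O(\log m)$ bits preserves the distinction, because $\min E_1$ is $O(\|y\|_2)$-Lipschitz near $y$. All these numbers can be computed in time $N\,\mathrm{polylog}\,N$.

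Finally, $(1+\gamma/4)(2-\gamma)<2-\gamma/2$. An $O(N^{2-\gamma})$-time algorithm would thus solve the instance in time $O(m^{2-\gamma/2})$, contradicting SETH. □

Under SETH, the factor $1/\delta$ in Theorem 1 also cannot be replaced by a power of $\log(1/\delta)$. For $\tau\ge1$ we have $E_1\le E_\tau\le\tau E_1$. Drawing $\tau$ from an interval $[1,1+N^{-C'}]$, with $C'$ large, would therefore solve the instances above in almost-linear time with high probability.

## 6. Conclusions

The proximal operator of the ℓ₀ sparse group lasso can be computed globally, with its exact support, for every pattern of overlapping groups. The cost is almost linear outside a small set of regularization strengths, and under SETH it is at least $N^{2-o(1)}$ in the worst case.

The guarantee concerns the proximal problem for a vector $y$ fixed before $\tau$ is chosen. It does not give a global minimum of a nonconvex training loss. The running time also relies on theoretical maximum flow algorithms, although any exact flow solver preserves the certificate. Whether time $N^{2+o(1)}$ suffices for every strength remains open.

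## Appendix A

### Appendix A.1. The Lemmas Used in the Proof of Theorem 1

**Lemma A1.** *If $y>0$ and $\tau\ge2^{-B}$, then $\pi_\tau(y)\subseteq D$.*

**Proof.** Let $x$ be a minimizer with $x_i>0$. Setting $x_i=0$ raises $f$ by at most $x_iy_i$ and lowers $\tau\Omega$ by at least $\tau\eta_i$. Hence $x_i\ge\tau\eta_i/y_i\ge2^{-3B}$. Since $\|x_g\|_2\le\|y\|_2\le2^{2B}$, stationarity in $x_i$ gives

$$
y_i-x_i=\tau x_i\sum_{g\ni i}\frac{p_g'(\|x_g\|_2)}{\|x_g\|_2}\ge2^{-7B}.\qquad\square
$$

**Lemma A2.** *Let $\tilde x$ minimize $\tilde f+\sigma\tilde\Omega$ on $[l,u]$, where $(\tilde f,\tilde\Omega)$ is an $h$-surrogate. Let $x\in\pi_\tau(y)$ with $\tau\ge2^{-B}$.*

*(a) If $\tau>e^{2h}\sigma$ and $x\le u$, then $x\le\tilde x$.*

*(b) If $\tau<e^{-2h}\sigma$ and $x\ge l$, then $x\ge\tilde x$.*

*In particular, if $\tau>\sigma\ge2^{-B}$, every point of $\pi_\tau(y)$ is coordinatewise at most every point of $\pi_\sigma(y)$.*

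**Proof.** For (a), the point $z=x\vee\tilde x$ lies in the box. Suppose $z\ne\tilde x$. By (2) and the optimality of $x$, we have $E_\tau(z)\le E_\tau(\tilde x)$. Together with (3), this gives

$$
\tilde f(\tilde x)-\tilde f(z)\ge e^{-2h}\tau\big(\tilde\Omega(z)-\tilde\Omega(\tilde x)\big)>\sigma\big(\tilde\Omega(z)-\tilde\Omega(\tilde x)\big),
$$

which contradicts the optimality of $\tilde x$.

For (b), take $z=x\wedge\tilde x$. Again $z$ lies in the box and $E_\tau(z)\le E_\tau(\tilde x)$. If $z\ne\tilde x$, then

$$
\tilde f(z)-\tilde f(\tilde x)\le e^{2h}\tau\big(\tilde\Omega(\tilde x)-\tilde\Omega(z)\big)<\sigma\big(\tilde\Omega(\tilde x)-\tilde\Omega(z)\big),
$$

another contradiction. The last statement is (a) with $h=0$, the box $D$, and the surrogate $(f,\Omega)$. □

### Appendix A.2. The Lemma Used in the Proof of Proposition 1

**Lemma A3.** *Let $\psi$ be one of the functions $\psi_i,\psi_g$. Let $\omega\le h/(16U^2)$ be a power of two, and let $a\le b$ be multiples of $\omega$ in the domain of $\psi$. One can find multiples $a=t_0<\dots<t_K=b$ of $\omega$ and dyadic numbers $\beta_1>\dots>\beta_K>0$ such that*

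$$
K\le1+\frac4h\ln\frac{\psi(a)}{\psi(b)}.
$$

*On each $[t_{k-1},t_k]$, the function $\ln\psi$ varies by at most $h$ and differs from $\ln\beta_k$ by at most $h$. The numbers have $O(B+\log(1/\omega))$ bits, and the time is $(K+1)\,\mathrm{poly}(B,\log(1/\omega))$.*

**Proof.** Between adjacent multiples of $\omega$, the function $\ln\psi$ changes by at most $h/16$. Given $t_{k-1}<b$, evaluate the drop $\ln\psi(t_{k-1})-\ln\psi(t)$ with error at most $h/16$.

If the computed drop at $b$ is at most $h/2$, set $t_k=b$. Otherwise bisection finds two adjacent multiples at which the computed drop passes from at most $h/2$ to more than $h/2$. Take the larger one as $t_k$.

Each true drop is at most $10h/16$, and each except possibly the last is at least $7h/16$. This bounds $K$. Choose $\beta_k$ within a factor $e^{\pm h/16}$ of $\psi(t_{k-1})$. The remaining claims follow from the same two bounds. □

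### Appendix A.3. The Lemma Used in the Proof of Theorem 2

**Lemma A4.** *Let $z_1<\dots<z_K$ and $z'_1<\dots<z'_{K'}$ be $b$-bit integers. Suppose that the integer matrix*

$$
R(k,k')=\phi(k)+\phi'(k')-z_kz'_{k'}
$$

*is nonnegative and has a zero in every row and column. Then there are $O((K+K')b^2)$ arcs between the two label chains, with integer capacities, whose cut function satisfies $R/4\le\tilde R\le R$. They can be found in $(K+K')\,\mathrm{poly}(b)$ arithmetic operations.*

**Proof.** Write $t_+=\max(t,0)$. Direct expansion gives

$$
\begin{aligned}
R(k,k')+R(a,a')={}&R(k\wedge a,k'\wedge a')+R(k\vee a,k'\vee a')\\
&+(z_k-z_a)_+(z'_{a'}-z'_{k'})_+\\
&+(z_a-z_k)_+(z'_{k'}-z'_{a'})_+ .
\end{aligned} \tag{A1}
$$

If two zeros of $R$ were incomparable, the left side would vanish at them while the right side would be positive. So the zeros form a chain. They meet every row and column, so the chain runs from $(1,1)$ to $(K,K')$ by steps $(1,0)$, $(0,1)$ or $(1,1)$. It can be traced in linear time. If it has only one point, then $R=0$ and there is nothing to prove.

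For zeros $p\le q$, let $R_{p,q}(k,k')$ be the value of $R$ after clamping $(k,k')$ to the rectangle with corners $p$ and $q$. For the two extreme zeros this function is $R$ itself.

Apply (A1) to the clamped point and a middle zero $o$ between $p$ and $q$. This expresses $R_{p,q}$ as $R_{p,o}+R_{o,q}$ plus two products. Continue until the zeros are consecutive. A function $R_{p,q}$ for consecutive zeros is determined by a matrix of size at most $2\times2$ that vanishes at both corners $p$ and $q$. At most two arcs represent it exactly.

There are $O(K+K')$ products. In each, one factor is a nondecreasing function of one label index and vanishes at the first label. The other is a nonincreasing function of the other index and vanishes at the last label. Both take nonnegative integer values of $O(b)$ bits.

Round every nonzero value of each factor down to a power of two. This loses at most a factor of four in the product. Each rounded factor has $O(b)$ jumps, which binary search locates. The rounded product is therefore a nonnegative integer combination of $O(b^2)$ functions of the form

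$$
\mathbf 1[k\ge a]\,\mathbf 1[k'<a']\qquad\text{or}\qquad\mathbf 1[k'\ge a']\,\mathbf 1[k<a].
$$

Each of these is the cut function of one arc. All terms in the decomposition are nonnegative, so summing them proves the lemma. □
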